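# Zeroth-order online convex optimisation at every horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-point optimisation of random $\ell_q$-Lipschitz losses with a convex mean over an $\ell_p$ ball in $\mathbb R^d$. Janz, El Mhamdi and Akhavan proved a high-probability regret bound for this problem and left a polynomial gap for $q>2$. We determine the minimax regret, up to powers of $\log d$, for all $p,q\in[1,\infty]$, all dimensions $d$ and all horizons $n$. For $q>2$ and $d\le n\le d^2$, it is
$$n\,d^{-1/p}(d^2/n)^{1/\min(q,2p)}.$$
For every $p>1$, this improves their upper bound by a power of $d^2/n$. When $2<q<2p$ and $d\le n\le d^2/\log(ed)$, we also identify the logarithmic factor, so that our bounds match up to constants. The upper bounds hold with high probability, uniformly in time.

## 1 Introduction

A zeroth-order method minimises a function from its values alone. If each random loss can be evaluated twice, a finite difference in a random direction gives a gradient estimate. A first-order method run on these estimates has regret of order $\sqrt n$ times a power of the dimension [1, 2, 3].

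Janz, El Mhamdi and Akhavan [4] analyse this scheme in general geometries. For $\ell_q$-Lipschitz losses and an $\ell_p$ domain, their time-uniform upper bound and their lower bound, the latter stated for $n\ge d$, have orders
$$d^{1-1/p+(1/q-1/2)_+}\sqrt n\qquad\text{and}\qquad d^{(1/2+1/q-1/p)_+}\sqrt n .$$
These differ when $q>2$, and they ask which can be improved. We show that both can. For $p>1$ and horizons between $d$ and $d^2$, the minimax regret does not grow like $\sqrt n$.

We make three contributions.

1. We give an anytime algorithm whose high-probability regret is polynomially smaller than the bound of [4] in two regimes: $q>2$, $p>1$, $n\le d^{2-\epsilon}$; and $1<p<q\le2$, $n\le d^{1-\epsilon}$. For $p>1$ its guarantee is never worse, up to a constant.
2. We prove lower bounds that match it up to powers of $\log d$ for all $p,q,n,d$.
3. For $2<q<2p$ and $d\le n\le d^2/\log(ed)$, we show that the exact order is $n\,d^{-1/p}\big(d^2/(n\log(en/d))\big)^{1/q}$.

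Earlier zeroth-order rates with weak dimension dependence assume sparse gradients or a solution of small $\ell_1$ norm [5, 6]. With an exact first-order oracle, the benefit of $p<q$ was recently settled in [7], at much faster rates than are possible here. As far as we know, the bounds of [4] are the best previously available for the present problem when $q>2$.

## 2 Problem setup and main results

We use the model of [4]. The losses $f_1,f_2,\dots\colon\mathbb R^d\to\mathbb R$ are i.i.d. and $L$-Lipschitz for $\|\cdot\|_q$, and their mean $F$ is convex. In round $t$ the learner plays a point $x_t$ of a compact convex set $\Theta$. It then observes $f_t$ at two points of $\mathbb R^d$, chosen simultaneously. The regret is
$$R_n=\sum_{t=1}^n\big(F(x_t)-F(u^\star)\big),\qquad u^\star\in\arg\min_\Theta F .$$

We assume only that $\Theta$ lies in an $\ell_p$ ball of radius $R$. The regulariser assumption of [4] implies this with radius $\sqrt8R$. In definitions and proofs, we translate and rescale so that $L=R=1$ and $\Theta\subset B_p^d$.

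Let $s$ be the Hölder conjugate of $q$ and let $\kappa=d^{(1/q-1/2)_+}$, so that $\|a\|_2\le\kappa\|a\|_s$. Constants $C$ depend only on $q$ unless subscripted. Constants in the lower bounds are absolute.

### 2.1 Sparse clipped two-point gradient estimates

Our estimates are nonlinear functions of the finite difference $y$ observed in a direction $v$. Let $[y]_c$ denote $y$ clipped to $[-c,c]$.

**Definition 1 (Gradient estimate).** Fix a real $k\in[1,d]$, a threshold $\tau>0$ and a number of scales $K\ge1$. Put
$$\theta_l=\frac{2^{s(K-1-l)}}{2k},\qquad l=0,\dots,K-1,$$
where $s\cdot0=0$ even if $s=\infty$, and suppose that $\theta_0\le1/2$. The coordinates of $v$ are independent and symmetric. Each has $|v_j|=2^l$ with probability $\theta_l$, and is zero otherwise. Set
$$g_j(v,y)=\frac{\operatorname{sign}(v_j)}{K\theta_l}\,[2^{-l}y]_{2\tau}\ \text{ if }|v_j|=2^l,\qquad g_j(v,y)=0\ \text{ if }v_j=0 .$$

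**Definition 2 (Accuracy and tuning).** For $k\in[1,d]$ and a sample budget $\nu>0$, let $A=\min(\nu/k,k)$, let $\lambda=1+(\log A)_+$, and define
$$\psi(k,\nu)=\min\Big\{k^{1/q},\ \frac{\kappa k}{\sqrt\nu},\ \Big(\frac{k^2}{\nu\lambda}\Big)^{1/q}\Big\}.$$
The third entry is present only when $2<q<\infty$. Write $b=\psi(k,\nu)$, and call $(k,\nu)$ *active* if $b<k^{1/q}$. An active pair is tuned as follows.

- (I) If $b=\kappa k/\sqrt\nu$, take $K=1$ and $\tau=\kappa^2/b$.
- (II) Otherwise, take $K=1+\lfloor\frac14\log_2A\rfloor$ and $\tau=b^{1-q}$.

In both cases the step size is $\eta=K/(4k\tau)$.

### 2.2 Algorithm and upper bound

The algorithm has one level for each $k_i=d2^{-i}$, where $0\le i\le\log_2d$. Its accuracy is measured by
$$\mathcal E(\nu)=\sum_i k_i^{-1/p}\,\psi\Big(k_i,\frac{\nu}{(i+1)^3}\Big).$$
Let $\mathcal C_k=\{z:\|z\|_\infty\le1,\ \|z\|_1\le k\}$. Every $z\in\mathcal C_k$ has $\|z\|_q\le k^{1/q}$.

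Let $\mathcal B_k$ be the Bregman divergence of $z\mapsto\sum_j\phi(z_j)$, where $\phi'(x)=\operatorname{sign}(x)\log(1+d|x|/k)$. This is a variant of the hypentropy of [8]. We enforce the constraint through a distance penalty, as in [9], and put
$$\tilde f_t=\tfrac12\big(f_t+\operatorname{dist}_q(\cdot,\Theta)\big).$$
This function is $1$-Lipschitz for $\|\cdot\|_q$, and its mean $\tilde F$ is convex.

**Definition 3 (Algorithm).** An *epoch* of length $n_0$ and confidence parameter $\Lambda$ uses
$$\nu_i=\frac{n_0}{\Lambda(i+1)^3},\qquad b_i=\psi(k_i,\nu_i),\qquad \pi_i=\frac1{2(i+1)^2},\qquad r=\frac{\mathcal E(n_0/\Lambda)}d,$$
and an integer $T\ge\max(2,d^5/\min_ib_i)$. Level $i$ is active if $(k_i,\nu_i)$ is, and it is then tuned by Definition 2. Start from $z_i=0$ for all $i$. In each round $t$:

1. Form $w_t=\sum_i2k_i^{-1/p}z_i$. Play a measurably chosen $\ell_q$-nearest point $x_t\in\Theta$.
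2. Select at most one level, choosing each active level $i$ with probability $\pi_i$. If none is selected, make no update.
3. Independently draw $v$ as in Definition 1 for that level, $G\sim N(0,I_d)$, and $J$ uniform on $\{0,\dots,T^2-1\}$. Put $X=w_t+rG$ and $h=rT^{-2J-1}$. Query $X$ and $X+hv$, and compute $y=(\tilde f_t(X+hv)-\tilde f_t(X))/h$.
4. Replace $z_i$ by $\arg\min_{z\in\mathcal C_{k_i}}\{\eta_i\langle g(v,y),z\rangle+\mathcal B_{k_i}(z,z_i)\}$.

Given $\delta\in(0,1)$, the algorithm runs epochs $j=0,1,\dots$ with $n_0=2^j$ and $\Lambda=\log(4(j+1)^2/\delta)$.

To display the polynomial rate, let $\psi_0$ be $\psi$ with $\lambda$ replaced by $1$, and put
$$\rho(n)=\max_{k\in[1,d]}k^{-1/p}\psi_0(k,n).$$

**Theorem 4 (Upper bound).** *Fix $p,q\in[1,\infty]$ and $\delta\in(0,1)$, and let $\Lambda_n=\log(4/\delta)+2\log(1+\log_2n)$. On every problem instance, the algorithm satisfies*
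$$\mathbb P\big\{\forall n\ge1:\ R_n\le C\,LR\,n\,\mathcal E(n/\Lambda_n)\big\}\ge1-\delta .$$
*For a known horizon $n$, a single epoch gives the bound at that $n$ with $\log(4/\delta)$ in place of $\Lambda_n$. Moreover, $\mathcal E(n/\Lambda)\le C\sqrt\Lambda\,\mathcal E(n)$ for $\Lambda\ge1$, and the following hold for real $n>0$.*

*(a) In all cases, $\mathcal E(n)\le C\log^{5/2}(ed)\,\rho(n)$.*

*(b) If $p>1$, then $\mathcal E(n)\le C_p\,\kappa\,d^{1-1/p}/\sqrt n$.*

*(c) If $2<q<2p$ and $d\le n\le d^2$, then*
$$\mathcal E(n)\le C_{p,q}\,d^{-1/p}\Big(\frac{d^2}{n\log(en/d)}\Big)^{1/q}.$$

Part (b) recovers the leading term of the main theorem of [4], without its additive term. Parts (a) and (c) are the improvement.

For $q>2$, the function maximised in $\rho$ is piecewise a power of $k$, with breaks at $\sqrt n$ and $n$. This gives the following values of $\rho(n)$.

| | $p\le q/2$ | $q/2\le p\le q$ | $p\ge q$ |
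|---|---|---|---|
| $n\le d$ | $n^{-1/(2p)}$ | $n^{1/q-1/p}$ | $d^{1/q-1/p}$ |
| $d\le n\le d^2$ | $n^{-1/(2p)}$ | $d^{2/q-1/p}n^{-1/q}$ | $d^{2/q-1/p}n^{-1/q}$ |
| $n\ge d^2$ | $d^{1-1/p}n^{-1/2}$ | $d^{1-1/p}n^{-1/2}$ | $d^{1-1/p}n^{-1/2}$ |

For $q\le2$ and $n\ge d$, we have $\rho(n)=\kappa d^{1-1/p}/\sqrt n$. For $q\le2$ and $n\le d$, it equals $d^{1/q-1/p}$ if $p\ge q$, and $\min\{1,\kappa^2/n\}^{s(1/p-1/q)/2}$ if $p<q$.

### 2.3 Lower bound

**Theorem 5 (Lower bounds).** *Let $p,q\in[1,\infty]$, $n,d\ge1$ and $\Theta=RB_p^d$. There is an absolute constant $c>0$ with the following property. For every two-point algorithm and each inequality below, some law of convex losses, $L$-Lipschitz for $\|\cdot\|_q$, makes that inequality hold with probability at least $1/8$.*

*(a) $R_n\ge c\,LR\,n\,\rho(n)/\sqrt{\log(ed)}$.*

*(b) If $d\le n\le d^2/\log(ed)$, then*
$$R_n\ge c\,LR\,n\,d^{-1/p}\Big(\frac{d^2}{n\log(en/d)}\Big)^{1/q}.$$

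**Comparing upper and lower bounds.** At constant confidence, the minimax regret is $LRn\rho(n)$ up to powers of $\log d$. Three cases show how this answers the question of [4].

1. Their example is $p=2$, $q=\infty$, where their bounds are $\sqrt n$ and $\sqrt{dn}$. Up to logarithms, the answer is $\min(n^{3/4},\sqrt{dn})$. It is the same for every $q\ge4$.
2. For $p=2$, $q=3$ and $d\le n\le d^2/\log(ed)$, the exact order is $d^{1/6}n^{2/3}\log^{-1/3}(en/d)$.
3. For $2<q<2p$, the rate equals their lower bound at $n=d$. It reaches their upper bound, up to logarithms, only at $n=d^2$.

**On the lower bound.** The instances of [2, 4] spread the noise evenly over the coordinates. Our main construction concentrates it in $m$ randomly placed spikes and optimises $m$ against the horizon. Taking $m=d$ recovers the rate $d^{1/2+1/q-1/p}\sqrt n$.

We borrow the hinge penalty and the error-counting step from [4]. Bounding information through conditional expectations of scores is familiar from communication-constrained estimation [10]. The case $q<2$, $n<d$ adapts an argument from adaptive sensing [11]. The proofs are in Appendix C.

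## 3 Proof of the upper bound

The proof rests on the behaviour of the estimate on linear functions.

**Proposition 6 (Bias and variance).** *Let $(k,\nu)$ be active and tuned as in Definition 2. Then $\theta_0\le1/2$, $\|v\|_2\le d$ and $k/\eta\le16\nu b$. Each $g_j(v,\cdot)$ is $2d$-Lipschitz and bounded by $1/\eta$. If $\|a\|_s\le1$ and $g=g(v,\langle a,v\rangle)$, then for all $z\in\mathcal C_k$,*
$$|\langle\mathbb Eg-a,z\rangle|\le Cb,\qquad \eta\sum_j|z_j|\,\mathbb Eg_j^2\le Cb .$$

We deduce Theorem 4 first and then explain the proposition. Its proof is in Appendix A.

### 3.1 Proof of Theorem 4, regret upper bound

We need two lemmas, both proved in Appendix B. The first reduces Lipschitz losses to linear ones. Write $f_r(x)=\mathbb Ef(x+rG)$.

**Lemma 7 (Linearisation).** *Let $f$ be $1$-Lipschitz for $\|\cdot\|_q$, and let $X=w+rG$ and $h$ be as in Definition 3. On an extended probability space there is a random vector $a$, with $\|a\|_s\le1$ and $\mathbb Ea=\nabla f_r(w)$, such that for every fixed $v$ with $\|v\|_2\le d$,*
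$$\mathbb E\Big|\frac{f(X+hv)-f(X)}h-\langle a,v\rangle\Big|\le\frac{7d^3}T .$$

**Lemma 8 (Concentration).** *Let $(D_t)$ and $(\Delta_t)$ be adapted processes, with $0\le D_t\le D$, $\Delta_t\ge0$ and $\mathbb E_tD_{t+1}\le D_t-\Delta_t+\epsilon$ for constants $D,\epsilon>0$. Then*
$$\mathbb P\Big\{\sum_{t=1}^n\Delta_t>2n\epsilon+2D\Lambda\Big\}\le2e^{-\Lambda}.$$

**Proposition 9 (One epoch).** *With probability at least $1-2e^{-\Lambda}$, the regret of an epoch is at most $Cn_0\,\mathcal E(n_0/\Lambda)$.*

*Proof.* Write $\mathcal E=\mathcal E(n_0/\Lambda)=\sum_ik_i^{-1/p}b_i$, and let $\mathbb E_t$ condition on the history before round $t$. Since $F(x_t)\le F(w_t)+\operatorname{dist}_q(w_t,\Theta)$,
$$\Delta_t:=\tilde F(w_t)-\tilde F(u^\star)\ge\tfrac12\big(F(x_t)-F(u^\star)\big)\ge0 .$$

*The potential.* Rank the coordinates of $u^\star$ by decreasing magnitude. At most $k_i$ of them have rank in $(k_i/2,k_i]$, and these have magnitude at most $2k_i^{-1/p}$. Hence $u^\star=\sum_i2k_i^{-1/p}z_i^\star$ with $z_i^\star\in\mathcal C_{k_i}$. At the start of round $t$, put
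$$D_t=\sum_{i\text{ active}}\frac{2k_i^{-1/p}}{\pi_i\eta_i}\,\mathcal B_{k_i}(z_i^\star,z_i).$$
Bounding the divergence by its symmetrisation gives
$$\mathcal B_{k_i}(z_i^\star,z_i)\le2\phi'(1)\|z_i^\star-z_i\|_1\le4k_i(i+1).$$
Since $k_i/\eta_i\le16\nu_ib_i$, it follows that $D_t\le D:=256\,n_0\mathcal E/\Lambda$.

*One update.* Suppose that level $i$ is selected. Drop the index, write $\hat g=g(v,y)$, and let $z^+$ be the updated point. Optimality of $z^+$ and the three-point identity give
$$\mathcal B(z^\star,z^+)-\mathcal B(z^\star,z)\le-\eta\langle\hat g,z-z^\star\rangle+\big[\eta\langle\hat g,z-z^+\rangle-\mathcal B(z^+,z)\big].$$
The supremum of the bracket over $z^+\in\mathbb R^d$ is the sum over $j$ of the Bregman divergences of the conjugate $\phi^*$ between $\phi'(z_j)-\eta\hat g_j$ and $\phi'(z_j)$. Now $(\phi^*)''(x)=(k/d)e^{|x|}$, which equals $|z_j|+k/d$ at $x=\phi'(z_j)$. As $\eta|\hat g_j|\le1$, the bracket is at most
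$$2\eta^2\sum_j(|z_j|+k/d)\,\hat g_j^2 .$$

Conditionally on $f_t$, apply Lemma 7 to $\tilde f_t$, constructing $a$ independently of $v$. Put $g=g(v,\langle a,v\rangle)$. Averaging also over $f_t$, the mean of $a$ is $\bar a:=\nabla\tilde F_r(w_t)$. The Lipschitz and boundedness properties in Proposition 6 give
$$\mathbb E\|\hat g-g\|_1\le2d^2\cdot\frac{7d^3}T\le14b,\qquad \eta|\hat g_j^2-g_j^2|\le2|\hat g_j-g_j| .$$
Apply the two inequalities of Proposition 6 conditionally on $a$, noting that $z$, $z^\star$ and $(k/d)\mathbf 1$ all lie in $\mathcal C_k$. We obtain
$$\mathbb E_t\big[\mathcal B(z^\star,z^+)-\mathcal B(z^\star,z)\,\big|\,i\text{ selected}\big]\le\eta\big(-\langle\bar a,z-z^\star\rangle+Cb\big).$$

*Summing over levels.* An inactive level has $z_i=0$, so $\langle\bar a,z_i-z_i^\star\rangle\le k_i^{1/q}=b_i$. Combining the active and inactive levels,
$$\mathbb E_tD_{t+1}-D_t\le-\langle\bar a,w_t-u^\star\rangle+C\mathcal E .$$
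The function $\tilde F_r$ is convex and within $r\,\mathbb E\|G\|_q\le rd=\mathcal E$ of $\tilde F$. Therefore $\langle\bar a,w_t-u^\star\rangle\ge\Delta_t-2\mathcal E$. Lemma 8 with $\epsilon=C\mathcal E$ finishes the proof. ∎

*Proof of Theorem 4.* The function $\psi(k,\cdot)$ is nonincreasing. Dividing $\nu$ by $M\ge1$ divides $\lambda$ by at most $1+\log M$. For $q>2$ we have $(M(1+\log M))^{1/q}\le C\sqrt M$. Hence, for every $q$,
$$\mathcal E(\nu/M)\le C\sqrt M\,\mathcal E(\nu).$$

The failure probabilities of the epochs sum to $\sum_j\delta/(2(j+1)^2)<\delta$. Epoch $j$ starts in round $2^j$. If $2^j\le n$, its confidence parameter is at most $\Lambda_n$. Instantaneous regrets are nonnegative, so when no epoch fails,
$$R_n\le C\sum_{2^j\le n}2^j\,\mathcal E(2^j/\Lambda_n)\le C\sum_{2^j\le n}\sqrt{n2^j}\,\mathcal E(n/\Lambda_n)\le Cn\,\mathcal E(n/\Lambda_n).$$
The known-horizon statement is Proposition 9.

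For (a), use $\psi\le\psi_0$ and $\psi_0(k,\nu/M)\le\sqrt M\psi_0(k,\nu)$ to get $\mathcal E(n)\le\rho(n)\sum_i(i+1)^{3/2}$.

For (b), the second entry of $\psi$ gives $\mathcal E(n)\le\kappa d^{1-1/p}n^{-1/2}\sum_i2^{-i(1-1/p)}(i+1)^{3/2}$.

For (c), let $A_i$ and $\lambda_i$ belong to the pair $(k_i,n/(i+1)^3)$. Since $d\le n\le d^2$, we have $\lambda_0=\log(en/d)$ and $A_i\ge4^{-i}n/d$. Thus $\lambda_0\le\lambda_i+2i\le2(i+1)\lambda_i$. The third entry of $\psi$ gives
$$\mathcal E(n)\le d^{-1/p}\Big(\frac{d^2}{n\lambda_0}\Big)^{1/q}\sum_{i\ge0}2^{-i(2/q-1/p)}\big(2(i+1)^4\big)^{1/q},$$
and the series converges because $q<2p$. ∎

### 3.2 Overview of the proof of Proposition 6

Suppose that $s<2$ and $\|a\|_s\le1$. The coordinates of $a$ above $\tau$ have $\ell_1$ mass at most $\tau^{1-s}$. The others have squared $\ell_2$ norm at most $\tau^{2-s}$. Truncating the gradient would therefore trade bias for variance, but the learner never sees the gradient.

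A sparse direction usually misses all the large coordinates, so clipping the scalar $y$ acts like that truncation. Using $K$ magnitudes in the direction divides the variance by $K$. Each level chooses its own threshold, because levels with smaller coordinates tolerate more bias.

Sparse directions [12] and clipped differences [13] have each been used before in zeroth-order optimisation. Subsampling and random rescaling of coordinates are also standard in streaming algorithms [14, 15].

### 3.3 What remains open

Outside the range where Theorems 4(c) and 5(b) both apply, our bounds can differ by powers of $\log d$. We do not improve the leading term of [4] when $n\ge d^2$, when $q\le2$ and $n\ge d$, or when $p=1$ and $q\ge2$. There, Theorem 5 leaves room only for logarithmic gains at constant confidence.

Unlike the method of [4], our algorithm needs $L$, $q$ and $\delta$ as inputs. Its very small widths $h$ also rely on the exact function values that the model provides.

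## Appendix A Gradient estimator bias and variance bounds

### A.1 Bounds for general parameters

**Lemma 10.** *Let $\|a\|_s\le1$, let $g=g(v,\langle a,v\rangle)$, and put*
$$V=\sum_j\sum_{|u|<K}2^{-su}\min(\tau^2,4^ua_j^2).$$
*For every $z\in\mathcal C_k$,*
$$|\langle\mathbb Eg-a,z\rangle|\le\sum_{j:|a_j|>\tau}|a_j|+\frac{k^{1/q}\theta_0V}{\tau^2},\qquad\sum_j|z_j|\,\mathbb Eg_j^2\le\frac{12kV}K .$$

*Proof.* Independent symmetric variables $X_i$ satisfy
$$\mathbb E\min\Big(\tau^2,\big(\textstyle\sum_iX_i\big)^2\Big)\le\tau^2\,\mathbb P\{\max_i|X_i|>\tau\}+\mathbb E\big(\textstyle\sum_iX_i1_{|X_i|\le\tau}\big)^2\le\sum_i\mathbb E\min(\tau^2,X_i^2).$$
Fix $j$ and let $Z_l=2^{-l}\sum_{i\ne j}a_iv_i$. Since $\theta_{l+u}=2^{-su}\theta_l$, the preceding display gives
$$\mathbb E\min(\tau^2,Z_l^2)\le\theta_lV.\tag{1}$$

Averaging over the sign and magnitude of $v_j$,
$$\mathbb Eg_j=\frac1K\sum_l\mathbb E\,\frac{[Z_l+a_j]_{2\tau}-[Z_l-a_j]_{2\tau}}2 .$$
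The variable under the expectation lies between $0$ and $a_j$. It equals $a_j$ when $|a_j|\le\tau$ and $|Z_l|\le\tau$. By (1), $\mathbb P\{|Z_l|>\tau\}\le\theta_0V/\tau^2$. Hence
$$|\mathbb Eg_j-a_j|\le|a_j|\big(1_{|a_j|>\tau}+\theta_0V/\tau^2\big).$$
The first claim follows from $|z_j|\le1$ and $\sum_j|z_ja_j|\le k^{1/q}$.

Next, $[Z\pm a_j]_{2\tau}^2\le4\min(\tau^2,Z^2)+4\min(\tau^2,a_j^2)$. Using (1) and $\theta_l\ge1/(2k)$,
$$\mathbb Eg_j^2\le\frac4{K^2}\sum_l\frac{\theta_lV+\min(\tau^2,a_j^2)}{\theta_l}\le\frac4K\big(V+2k\min(\tau^2,a_j^2)\big).$$
Multiply by $|z_j|$ and sum, using $\sum_j\min(\tau^2,a_j^2)\le V$. ∎

### A.2 Proof of Proposition 6

Since $\theta_l\ge1/(2k)$, each $g_j(v,\cdot)$ is $2k$-Lipschitz and bounded by $4k\tau/K=1/\eta$. Lemma 10 gives $\eta\sum_j|z_j|\mathbb Eg_j^2\le3V/\tau$.

*Case (I).* Here $\theta_0=1/(2k)$, $\|v\|_2\le\sqrt d$ and $V\le\|a\|_2^2\le\kappa^2$. Thus
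$$V/\tau\le b,\qquad k/\eta=4k^2\kappa^2/b=4\nu b .$$
The first bias term is at most $\kappa^2/\tau=b$. The second is at most $k^{1/q}b^2/(2k\kappa^2)$. This is at most $b$, because $b<k^{1/q}$ and $k^{2/q-1}\le\kappa^2$.

*Case (II).* Here $1<s<2$. Put $m=b^q=k^2/(\nu\lambda)$, so that
$$\tau=b/m,\qquad\tau^{-s}=m,\qquad\tau^{1-s}=b .$$
Activity means $m<k$. This forces $\nu>k$, since otherwise $\lambda=1$ and $m\ge k$. Consequently $1\le A\le\min(k,k/m)$.

We have $2^{K-1}\le A^{1/4}$, so $\|v\|_2\le d$ and $\theta_0\le\sqrt A/(2k)\le1/2$. Also $K\ge\max(1,\frac14\log_2A)\ge\lambda/4$, which gives
$$\frac k\eta=\frac{4k^2b}{mK}\le16\nu b .$$

For $a_j\ne0$, split the inner sum in $V$ at $2^u=\tau/|a_j|$. Both parts are geometric series, and together they are at most $C\tau^{2-s}|a_j|^s$. Hence $V\le C\tau^{2-s}$ and $V/\tau\le Cb$.

The first bias term is at most $\tau^{1-s}=b$. The second is at most
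$$Ck^{1/q-1}\sqrt A\,m=Cb\sqrt A\,(m/k)^{1/s}\le Cb\,A^{1/2-1/s}\le Cb.\qquad∎$$

## Appendix B Linearisation and concentration results

### B.1 Proof of Lemma 7

Lipschitz functions are nearly affine at most locations and scales; see [16] for a heat-flow treatment. We prove the version needed here directly.

Let $\sigma_j=rT^{-2j}$. Realise $X$ through a chain $w=X_0,X_1,\dots,X_{T^2},X$ with independent Gaussian increments, such that $X-X_j\sim N(0,\sigma_j^2I)$. Take the chain independent of $J$.

Then $A_j=\nabla f_{\sigma_j}(X_j)$ is a martingale, with $\|A_j\|_s\le1$, $\|A_j\|_2\le\kappa$ and $A_0=\nabla f_r(w)$. Put $a=A_J$. Orthogonality of the increments gives $\sum_j\mathbb E\|A_{j+1}-A_j\|_2^2\le\kappa^2$, and so
$$\mathbb E\|A_{J+1}-A_J\|_2\le\kappa/T.\tag{2}$$

Condition on $J=j$, so that $h=\sigma_j/T=T\sigma_{j+1}$. The function $f$ is $\kappa$-Lipschitz for $\|\cdot\|_2$. Replacing $f$ by $f_{\sigma_{j+1}}$ and $X$ by $X_{j+1}$ therefore changes the difference quotient by at most $4\kappa\sqrt d/T$ in $L^1$. The new quotient, minus $\langle A_j,v\rangle$, equals
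$$\int_0^1\big\langle\nabla f_{\sigma_{j+1}}(X_{j+1}+uhv)-A_j,\,v\big\rangle\,du .$$

Given $X_j$, the vector $X_{j+1}$ is an isotropic Gaussian with standard deviation at least $\sigma_j/2$. By Pinsker's inequality, shifting it by $uhv$ changes its law by at most $\|v\|_2/T$ in total variation. The expected absolute value of the integral is thus at most
$$\|v\|_2\big(\mathbb E\|A_{j+1}-A_j\|_2+2\kappa\|v\|_2/T\big).$$
Average over $j$ and use (2). The total error is at most $\kappa(4\sqrt d+d+2d^2)/T\le7d^3/T$. ∎

### B.2 Proof of Lemma 8

The argument is in the spirit of Khas'minskii's lemma. Since $D\le D+D_t\le2D$ and $\Delta_t\ge0$,
$$\mathbb E_t[D+D_{t+1}]\le(D+D_t)\exp\Big(-\frac{\Delta_t}{2D}+\frac\epsilon D\Big).$$
Thus $M_t=(D+D_t)\exp\sum_{u<t}\big(\frac{\Delta_u}{2D}-\frac\epsilon D\big)$ is a supermartingale with $M_1\le2D$. On the event in the lemma, $M_{n+1}\ge De^\Lambda$. Markov's inequality completes the proof. ∎

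## Appendix C Proof of lower bounds

Both constructions end with the same counting step. Let $\bar x=\frac1n\sum_tx_t$, so that $R_n\ge n(F(\bar x)-\min_\Theta F)$ by convexity. We exhibit an error count $\mathcal N\in[0,k]$, a number $\beta>0$ and an idealised experiment such that:

- $F(\bar x)-\min_\Theta F\ge\beta k^{-1/p}\mathcal N$;
- on every instance, the idealised and true transcripts are within $1/100$ in total variation;
- in the idealised experiment, $\mathbb E\mathcal N\ge k/4$ on average over the instances.

Some instance then has $\mathbb P\{\mathcal N\ge k/8\}\ge1/7$ in the idealised experiment. Since $1/7-1/100>1/8$, in the true experiment
$$\mathbb P\big\{R_n\ge n\beta k^{1-1/p}/8\big\}\ge1/8.\tag{3}$$

### C.1 Instances with random spikes

**Proposition 11.** *Let $m,N\ge1$ be integers with $k=mN\le d$. For every algorithm, some instance gives, with probability at least $1/8$,*
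$$R_n\ge c\,n\,k^{-1/p}m^{1/q}\min\Big\{1,\ N\sqrt{\frac m{n\log(eN)}}\Big\}.$$

The losses depend only on the first $k$ coordinates, so we may take $d=k$. Split these into $m$ blocks of size $N$. Fix $\alpha\in(0,1/2]$ and $\sigma\in\{\pm1\}^k$.

Let $Z$ have independent blocks with one nonzero entry each, where $Z_j=\pm1$ with probability $(1\pm\alpha\sigma_j)/(2N)$. Independently, let $W$, $U$ and $\Xi$ be uniform on $[0,1]$, $[-1,1]^k$ and $[0,100nk]$. Put
$$a=\frac{m^{-1/s}}8\Big(WZ+\frac UN\Big),\qquad\beta=\frac{\alpha m^{-1/s}}{16N}.$$
Then $\|a\|_s\le1/4$ and $\mathbb Ea=\beta\sigma$. With $\Psi(x)=\frac12\|x\|_q-k$, the loss is
$$f(x)=\max\{\langle a,x\rangle,\Psi(x)\}+\beta\sum_j(|x_j|-k^{-1/p})_++\Xi .$$
It is convex, with Lipschitz constant at most $1/2+\beta k^{1/s}\le1$.

On $\Theta$ we have $\|x\|_q\le k$, so the maximum equals $\langle a,x\rangle$ there. Comparing with the point $-k^{-1/p}\sigma\in\Theta$, coordinate by coordinate, gives
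$$F(\bar x)-\min_\Theta F\ge\beta k^{-1/p}\mathcal N,\qquad\mathcal N=\#\{j:\sigma_j\bar x_j\ge0\}.$$

Let $M_a(x)=(\langle a,x\rangle-\Psi(x))_+$, which lies in $[0,k]$ for every $x\in\mathbb R^k$. The feedback at queries $x,x'$ is a known function of
$$Y=M_a(x)-M_a(x')\qquad\text{and}\qquad\Xi+M_a(x).$$
The idealised experiment replaces the second variable by $\Xi$. This costs at most $1/(100n)$ in total variation per round, and leaves $Y$ as the only informative observation.

**Lemma 12 (Two-query information bound).** *Fix $x,x'$. Let $P_\sigma$ be the law of $Y$, and let $\sigma^{(j)}$ be $\sigma$ with its $j$th sign reversed. Then*
$$\sum_j\mathrm{KL}(P_\sigma\|P_{\sigma^{(j)}})\le\frac{C\alpha^2\log(eN)}N .$$

*Proof.* All expectations are under $\sigma$. The likelihood ratio of $Z$ for $\sigma^{(j)}$ against $\sigma$ is $1+S_j\ge1/3$, where
$$S_j=-\frac{2\alpha\sigma_jZ_j}{1+\alpha\sigma_jZ_j}.$$
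Each $S_j$ is centred, bounded by $4\alpha$, and nonzero with probability $1/N$. Different blocks are independent, and $S_jS_l=0$ for distinct $j,l$ in one block. Put $\omega=16\alpha^2/N$. For every Euclidean unit vector $u$, the variable $S_u=\langle u,S\rangle$ satisfies
$$\mathbb ES_u^2\le\omega,\qquad\mathbb ES_u^4\le3\omega^2+\sum_ju_j^4\,\mathbb ES_j^4\le4N\omega^2 .$$

*Claim.* For each $v$ there is a measure $\Gamma_v$ on $\mathbb R$, of mass at most $C\log(eN)$, such that
$$\mathbb E[S_u^2;\ \langle a,v\rangle\in\cdot\,]\le\omega\,\Gamma_v\qquad\text{for all unit }u .$$

The case $v=0$ is trivial. By scaling, it suffices to treat $WH+\langle U,v\rangle/N$, where $\|v\|_2=1$ and $H=\langle Z,v\rangle$. Let $\bar H=\mathbb EH$. Since $\operatorname{Var}H\le1/N$, Cauchy–Schwarz gives $\mathbb E[S_u^2|H-\bar H|]\le2\omega$.

Given $Z$ with $H\ne0$, the density of $WH$ at $y$ is at most
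$$1_{|y|\le|H|}/|H|\le\min(1/|y|,\,|H|/y^2).$$
Split the measure $\mathbb E[S_u^2;\,WH\in\cdot\,]$ into three parts.

1. The event $|H-\bar H|<|\bar H|/2$ is empty if $\bar H=0$. Otherwise it contributes a density of at most $2\omega/|\bar H|$, supported on $|y|\le2|\bar H|$. This envelope has mass $8\omega$.
2. Off that event, $|H|\le3|H-\bar H|$. The contribution to $|y|>1/N$ therefore has density at most $\omega\min(1/|y|,6/y^2)$. This envelope has mass $2\omega(1+\log(6N))$.
3. What remains is supported on $[-1/N,1/N]$ and has mass at most $\omega$.

The independent variable $\langle U,v\rangle/N$ has an even log-concave density $\varphi$. Ball's theorem [17] states that hyperplane sections of a cube of side one have volume at most $\sqrt2$. It gives $\varphi\le N/\sqrt2$.

Convolving with $\varphi$ preserves the masses of the first two envelopes. The third part becomes a density bounded by $\omega\varphi((|y|-1/N)_+)$, whose integral is at most $(1+\sqrt2)\omega$. None of the three envelopes depends on $u$, which proves the claim.

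The variable $Y$ always agrees with one of four fixed affine functions of $a$. Adding the corresponding translated envelopes gives a measure $\Gamma$, of mass at most $C\log(eN)$, with $\mathbb E[S_u^2;\,Y\in\cdot\,]\le\omega\Gamma$.

Let $\gamma$ be the density of the absolutely continuous part of $\Gamma$ with respect to $P_\sigma$. Then $\mathbb E[S_u\mid Y]^2\le\mathbb E[S_u^2\mid Y]\le\omega\gamma(Y)$ almost surely. Take the supremum over a countable dense set of unit vectors and integrate:
$$\sum_j\mathbb E\big[\mathbb E[S_j\mid Y]^2\big]\le C\omega\log(eN).$$
Finally, $dP_{\sigma^{(j)}}/dP_\sigma=1+\mathbb E[S_j\mid Y]$, and $-\log(1+x)\le-x+3x^2$ for $x\ge-2/3$. The lemma follows. ∎

*Proof of Proposition 11.* Let $\mathbb P_\sigma$ be the law of the idealised transcript. The chain rule and Lemma 12 give
$$\frac1k\sum_j\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^{(j)}})\le\frac{Cn\alpha^2\log(eN)}{mN^2}.$$
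Take $\alpha=c\min\{1,N\sqrt{m/(n\log(eN))}\}$, with $c\le1/2$ small enough that the right side is at most $1/2$. By Pinsker's and Jensen's inequalities, the average of the corresponding total variation distances is at most $1/2$.

The probabilities of an error at coordinate $j$ under $\sigma$ and under $\sigma^{(j)}$ sum to at least $1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^{(j)}})$. Averaging over $\sigma$ gives $\mathbb E\mathcal N\ge k/4$. Now apply (3), with $\beta k=\alpha m^{1/q}/16$. ∎

### C.2 Instances with a hidden support

**Proposition 13.** *Let $q\le2$ and let $k\le d$ be a positive integer. For every algorithm, some instance gives, with probability at least $1/8$,*
$$R_n\ge c\,n\,k^{-1/p}\min\Big\{k^{1/q},\ \frac{\kappa k}{\sqrt{n\log(2nd)}}\Big\}.$$

*Proof.* Take $k$ disjoint blocks $I_1,\dots,I_k$ of size $\lfloor d/k\rfloor$. Together they cover at least $d/2$ coordinates. An instance is specified by $j_l\in I_l$ and $\sigma_l\in\{-1,0,1\}$, for $l\le k$. Under the prior, these are independent and uniform. Put
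$$\gamma=\sqrt{2\log(200nd)},\qquad\varsigma=\frac{d^{-1/s}}{2\gamma},\qquad\beta=\min\Big\{\frac{k^{-1/s}}4,\ \frac{\varsigma}{14}\sqrt{\frac dn}\Big\}.$$
Let $\bar G$ be a standard Gaussian vector with each coordinate clipped to $[-\gamma,\gamma]$. The loss is
$$f(x)=\varsigma\langle\bar G,x\rangle+\beta\sum_l\Big(\sigma_lx_{j_l}+\big(\max_{j\in I_l}|x_j|-k^{-1/p}\big)_+\Big).$$
It is convex, with Lipschitz constant at most $1/2+2\beta k^{1/s}\le1$. Comparison with $-k^{-1/p}\sum_l\sigma_le_{j_l}$ gives the required error bound, with
$$\mathcal N=\#\{l:\sigma_l\ne0,\ \sigma_l\bar x_{j_l}\ge0\}.$$
The idealised experiment omits the clipping. By a union bound, this costs at most $1/100$ in total variation.

Let $\Pi_t$ be the orthogonal projection onto the span of the two queries in round $t$. Let $\mathbb Q_l$ be the law of the transcript given $\sigma_l=0$, and let $\mathbb Q_{l,j,\pm}$ be its law given $(j_l,\sigma_l)=(j,\pm1)$. Convexity of KL, the chain rule and $\mathbb P\{\sigma_l=0\}=1/3$ give
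$$\mathrm{KL}(\mathbb Q_l\|\mathbb Q_{l,j,\pm})\le\frac{\beta^2}{2\varsigma^2}\,\mathbb E\Big[\sum_t\|\Pi_te_j\|_2^2\,\Big|\,\sigma_l=0\Big]\le\frac{3\beta^2}{2\varsigma^2}\,\mathbb E\sum_t\|\Pi_te_j\|_2^2 .$$
Since $\operatorname{tr}\Pi_t\le2$, the average over $l$ and $j\in I_l$ is at most $6n\beta^2/(\varsigma^2d)<1/32$. The average total variation distance is therefore at most $1/8$.

Under $\mathbb Q_l$, the events $\bar x_j\ge0$ and $\bar x_j\le0$ have average probability at least $1/2$. Hence $\mathbb E\mathcal N\ge\frac23k(\frac12-\frac18)=k/4$. Apply (3), using $d^{1/2-1/s}=\kappa$. ∎

### C.3 Proof of Theorem 5

For real $1\le m\le k\le d$, apply Proposition 11 with $\lfloor m\rfloor$ blocks of size $\lfloor k/m\rfloor$. This gives the lower bound
$$c\,n\,k^{-1/p}m^{1/q}\min\Big\{1,\ \frac k{\sqrt{mn\log(ek/m)}}\Big\}.\tag{4}$$

For (a), let $k$ attain the maximum in $\rho(n)$.

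- If $q\ge2$, take $m$ in (4) to be the median of $1$, $k^2/n$ and $k$.
- If $q<2$ and $n\ge d$, use (4) with $m=k=d$.
- If $q<2$ and $n<d$, use Proposition 13 with $\lfloor k\rfloor$, noting that $\log(2nd)\le2\log(ed)$.

In each case the bound is at least $cn\rho(n)/\sqrt{\log(ed)}$.

For (b), let $\lambda=\log(en/d)$, $k=d$ and $m=d^2/(n\lambda)$. The assumed range of $n$ ensures that $1\le m\le d$. Moreover, $\log(ed/m)=\lambda+\log\lambda\le2\lambda$. The minimum in (4) is thus at least $1/\sqrt2$, which proves (b). ∎
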